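\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title{Generic Full Reconstruction of Neighbour-Dependent Substitution Models on Rooted Phylogenies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When alignment columns are independent, the general Markov model can neither locate the root of a phylogeny nor be recovered from two sequences. Strand symmetry removes both obstacles, given an ancestral composition that strand-symmetric evolution itself erases. We show that dependence between neighbouring sites generically removes both obstacles without any symmetry. Give each edge of a rooted binary tree its own nearest-neighbour substitution rates. For every shift-invariant law of the root sequence and almost every choice of rates, the pairwise distributions of the extant sequences determine the rooted topology among all finite-range models. Suppose also that the root sequence has itself evolved for a finite time under generic nearest-neighbour rates. Then two or more sequences determine its law and every edge's rates among nearest-neighbour models. The same holds for generic stationary, strand-symmetric processes within their own family, under a diagonal dominance condition on the rates. For ergodic root laws and bounded rates, the identified quantities can be estimated consistently from one alignment.
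\end{abstract}

\section{Introduction}

The root of a phylogeny determines which lineages are ancestral to which. It is usually supplied by an outgroup or a molecular clock. When neither can be trusted, one would like the substitution process to reveal the direction of time, under assumptions no stronger than those one would make anyway.

For independent and identically distributed alignment columns, \citet{chang} showed that the general Markov model cannot do this. Bayes' rule reverses any edge and produces another model of the same kind, so the root can be moved freely. The same model needs three taxa before its transition matrices can be recovered.

\citet{kaehler} overcame both limitations for strand-symmetric transition matrices and a compositionally asymmetric root distribution. He recovered the model from two taxa, and then recovered larger rooted trees from pairwise distributions. He also gave a stationary example that is not identifiable, and pointed out a tension in his hypotheses. A long strand-symmetric history removes compositional asymmetry, so the process should have been of one kind before the root and of another kind after it. He suggested looking for other models that can be fully recovered from two taxa. \citet{hannaford} later studied rooting with non-stationary Lie Markov models, and investigated identifiability by simulation.

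All of these models have independent sites, whereas real substitution rates depend strongly on the flanking nucleotides. Models of this dependence include those of \citet{jensen}, \citet{arndt} and \citet{hwang}. \citet{lunter} used an irreversible nearest-neighbour model to place the root between human and mouse without an outgroup, which is the closest empirical precedent for our results. On the theoretical side, \citet{berard} found an exactly solvable subclass, and \citet{falconnet} constructed consistent estimators of divergence times for the Jukes--Cantor model with CpG influence. We know of no identifiability theorem for the root and the full parameters of a general, lineage-specific, neighbour-dependent model.

We prove such a theorem. The role of compositional asymmetry is taken by a property of the ancestral sequence that we call \emph{persistent memory}. Roughly, changing a word has an effect on the prediction of distant letters that decays no faster than exponentially. If the root has this property, then two taxa determine the root law and both transition operators, up to a relabelling of ancestral sequences. This holds against competitors with any shift-invariant root law, any finite interaction range and any finite number of rate changes along an edge. That class is closed under concatenation of edges and under deletion of taxa.

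We then show that evolution creates persistent memory. From any shift-invariant starting law, almost every nearest-neighbour process produces it, whether or not we impose strand symmetry. Under a diagonal dominance condition, almost every equilibrium has it too. The process before the root can therefore be the same as the process after it. Finally, within the nearest-neighbour family, almost every transition operator determines both the labelling of its ancestral states and its own rates. \citet{chang} and \citet{kaehler} deal with labelling by assumption, and \citet{kaehler} also assumes a unique matrix logarithm.

The mechanism is that in finite time a local process spreads influence only with superexponentially small tails, whereas inference backwards in time generally has longer tails. The idea that Bayesian inversion can destroy locality appears in the physics literature \citep{coecke,ebtekar}. Our forward estimate is the one-dimensional analyticity estimate of \citet{araki}. Conjugating a diagonal operator to recover hidden states is the central device of \citet{chang}, and the route from two taxa to the whole tree follows \citet{kaehler}.

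Section~\ref{sec:def} defines the models. Section~\ref{sec:id} proves the identifiability results, of which the main one is Theorem~\ref{thm:main}. Section~\ref{sec:cons} gives a consistent estimator, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Markov Models of Sequences on Trees: Definitions and Notation}\label{sec:def}

Let $\cC=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$ and $\Omega=\cC^{\mathbb Z}$. Give the continuous real functions $C(\Omega)$ the supremum norm, and let $S$ be the shift acting on them. A \emph{law} is a shift-invariant probability measure $\mu$ on $\Omega$. We write $\mu(f)$ for the integral of $f$, and $\mu(w)$ for the probability of seeing the word $w$ at a given position. A \emph{transition operator} is a positive linear map $P$ on $C(\Omega)$ with $P1=1$. It acts on measures by $(\mu P)(f)=\mu(Pf)$.

A rooted tree has a set $T$ of at least two terminal nodes, the taxa. Each internal node has at least two children, and the tree is \emph{binary} if each has exactly two. Trees are identified if they differ only in the names of internal nodes. The most recent common ancestor of $a$ and $b$ is $a\wedge b$.

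A \emph{model} consists of a rooted tree, a law at its root, and a transition operator $P^{uv}$ for each edge from a parent $u$ to a child $v$. Sequences are generated downwards, independently for different children given their parent, with $\mathbb E[f(X_v)\mid X_u]=P^{uv}f(X_u)$. We write $\mu^v$ for the distribution of $X_v$, and extend the notation $P^{uv}$ to directed paths by multiplication. The \emph{pairwise distribution} of distinct taxa $a$ and $b$ is
\begin{equation}\label{eq:J}
J^{ab}(f,g)=\mathbb E[f(X_a)g(X_b)]=\mu^m\bigl(P^{ma}f\cdot P^{mb}g\bigr),\qquad m=a\wedge b.
\end{equation}

For a finite interval $I\subset\mathbb Z$, a matrix indexed by $\cC^I$ acts on $C(\Omega)$ through the coordinates in $I$, and as the identity on the others. We say that this operator is \emph{supported on} $I$. Its norm is its largest absolute row sum. Operators with disjoint supports commute.

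A bounded operator $B$ is \emph{rapid} if there are operators $B_n$ supported on $[-n,n]$ with $\|B-B_n\|^{1/n}\to0$. A function $f$ is rapid if the multiplication operator $M_f$ is rapid. The rapid operators form an algebra $\cB$. The rapid functions form a dense subalgebra $\cA=\cB1$ of $C(\Omega)$, which is preserved by $\cB$.

\begin{dfn}
Let $\cG$ be the group of linear bijections $U$ of $\cA$ such that $U1=1$, $US=SU$ and $U\cB U^{-1}=\cB$. A transition operator is \emph{local} if its restriction to $\cA$ belongs to $\cG$. A model is local if all its edge operators are local.
\end{dfn}

\begin{example}
Let every site change independently according to the same invertible stochastic matrix. Conjugation by this operator or its inverse preserves supports, and multiplies norms by a factor at most exponential in the length of the support. The operator is therefore local, so local models include the general Markov model with invertible matrices.
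\end{example}

\begin{dfn}
A \emph{relabelling} is an operator $\Phi f=f\circ\varphi$, where $\varphi$ is a homeomorphism of $\Omega$ that commutes with the shift.
\end{dfn}

By the Curtis--Hedlund--Lyndon theorem \citep{hedlund}, $\varphi$ and its inverse compute each letter from a window of bounded length. In particular, there are countably many relabellings. They generalise the permutations of hidden states familiar from independent-site models.

For continuous time, let $h$ be a matrix indexed by $\cC^k$ with zero row sums, and let $h_i$ be its copy on $[i,i+k-1]$. The sum $L_h=\sum_i h_i$ acts on functions of finitely many sites. If $h$ is a rate matrix, meaning that its off-diagonal entries are non-negative, then $L_h$ generates a finite-range substitution process \citep{liggett}. We absorb the branch length into $h$. The next lemma shows that any finite succession of such processes is local. The estimate behind it is due to \citet{araki}, and we prove the version that we need.

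\begin{lem}\label{lem:araki}
For complex $h$ with zero row sums and $f\in\cA$, the uniform limit $E_hf=\lim_N\exp(\sum_{|i|\le N}h_i)f$ exists and is an entire function of $h$.
\begin{enumerate}[label=(\alph*)]
\item If $\|h\|\le\lambda$ and $f$ depends on $\ell$ consecutive sites, then $E_hf=\sum_m L_h^mf/m!$ and $\|E_hf\|\le e^{2\lambda\ell+\gamma}\|f\|$, where $\gamma=4\lambda ke^{2\lambda k}$.
\item For real $h$, $s$ and $t$, we have $E_h\in\cG$ and $E_{sh}E_{th}=E_{(s+t)h}$.
\item For a rate matrix $h$, $E_h$ is a local transition operator. A product of such operators is a relabelling only if all the rate matrices are zero.
\end{enumerate}
\end{lem}

\begin{proof}
Put $L_N=\sum_{|i|\le N}h_i$, and let $B$ be supported on an interval $I$ of length $\ell$. Expand $e^{L_N}Be^{-L_N}$ as a sum of terms $[h_{i_m},\ldots[h_{i_1},B]\ldots]/m!$. A term vanishes unless each window meets the interval covered by $I$ and the preceding windows. Let $B^{(p)}$ collect the terms in which exactly $p$ windows enlarge that interval. There are at most $2k$ choices at an enlarging step and $\ell+kp$ at any other step. Thus $B^{(p)}$ is supported within distance $kp$ of $I$, and
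\begin{equation}\label{eq:araki}
\|B^{(p)}\|\le\|B\|\sum_{m\ge p}\frac{(2\lambda)^m}{m!}\binom mp(2k)^p(\ell+kp)^{m-p}
=\|B\|e^{2\lambda\ell}\frac{\gamma^p}{p!}.
\end{equation}
For fixed $p$, $B^{(p)}$ is independent of $N$ once $N$ is large.

For $R>1$, let $\|B\|_R$ be the infimum of $\sum_nR^n\|B_n\|$ over expansions $B=\sum_nB_n$ with $B_n$ supported on $[-n,n]$. An operator is rapid exactly when all these norms are finite. By \eqref{eq:araki},
\begin{equation}\label{eq:araki2}
\|e^{L_N}Be^{-L_N}\|_R\le e^{2\lambda+\gamma R^k}\|B\|_{Re^{4\lambda}}.
\end{equation}
For rapid $B$, dominated convergence shows that $e^{L_N}Be^{-L_N}$ converges in each of these norms, locally uniformly in $h$. Call the limit $\Ad_h(B)$.

Since $e^{-L_N}1=1$, we have $E_hf=\Ad_h(M_f)1$. This gives existence, analyticity and (a). The bound \eqref{eq:araki2} allows us to pass to the limit in $e^{sL_N}e^{tL_N}f=e^{(s+t)L_N}f$, so $E_{-h}$ inverts $E_h$. We also have $E_hB=\Ad_h(B)E_h$. Commutation with $S$ follows from the series in (a) and extends to $\cA$ by \eqref{eq:araki2}. This proves (b).

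For a rate matrix, each $e^{L_N}$ is a transition operator, so $E_h$ extends to one. For a local transition operator $P$, put $\Gamma_P(f)=P(f^2)-(Pf)^2\ge0$. Then
\[
\Gamma_{PP'}(f)=P\Gamma_{P'}(f)+\Gamma_P(P'f).
\]
If $\Gamma_{PP'}$ vanishes on $\cA$, then so do $\Gamma_P$ and $\Gamma_{P'}$, because $P$ and $P'$ are bijections of $\cA$. So if a product with factor $E_h$ is a relabelling, then $\Gamma_{E_{th}}=0$ for $0\le t\le1$. Differentiating at zero gives $\sum_{i,y}h_i(x,y)(f(y)-f(x))^2=0$ for all $x$ and all $f$ depending on finitely many sites. Hence $h=0$.
\end{proof}

\section{Identifiability of the Full Model}\label{sec:id}

\subsection{Identifiability with Two Taxa}

\begin{dfn}\label{def:memory}
Let $\mu$ be a law, and let $w\ne w'$ be words of equal length. For words $\xi,\zeta$ and a letter $z$, put
\begin{equation}\label{eq:D}
D(\xi,\zeta,z)=\mu(\xi w\zeta z)\,\mu(\xi w'\zeta)-\mu(\xi w'\zeta z)\,\mu(\xi w\zeta).
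\end{equation}
Let $\Delta_n$ be the maximum of $|D(\xi,\zeta,z)|$ over $\xi,\zeta\in\cC^n$ and $z\in\cC$. We say that $\mu$ \emph{remembers} $(w,w')$ if $\limsup_n\Delta_n^{1/n}>0$. It has \emph{persistent memory} if it remembers every such pair.
\end{dfn}

The determinant $D$ compares the predictions of the next letter after $\xi w\zeta$ and after $\xi w'\zeta$. It may decay exponentially at any rate, so persistent memory is compatible with very fast mixing. A law with persistent memory has full support, since $\mu(w)=0$ forces $D=0$.

\begin{lem}\label{lem:cherry}
Let $\mu$ have persistent memory, let $\tilde\mu$ be any law, and let $U,V\in\cG$ satisfy
\begin{equation}\label{eq:UV}
\mu(Uf\cdot Vg)=\tilde\mu(fg)\qquad\text{for all }f,g\in\cA.
\end{equation}
Then $U=V$, and this operator is a relabelling.

Consequently, suppose that local two-taxon models $(\mu,P^{ma},P^{mb})$ and $(\tilde\mu,\tilde P^{ma},\tilde P^{mb})$ have the same pairwise distribution, and that $\mu$ has persistent memory. Then there is a relabelling $\Phi$ with $P^{ma}=\Phi\tilde P^{ma}$, $P^{mb}=\Phi\tilde P^{mb}$ and $\tilde\mu=\mu\Phi$.
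\end{lem}

\begin{example}\label{ex:rev}
Some hypothesis on $\mu$ is needed. If $h$ is reversible with respect to $\mu$, then $\mu(E_{sh}f\cdot E_{th}g)$ depends on $s$ and $t$ only through $s+t$, and the root can slide. Independent sequences and Markov chains of finite order do not have persistent memory, since for them $\Delta_n=0$ when $n$ is large.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:cherry}]
Fix $\psi\in\cA$, and put $B=UM_\psi U^{-1}$ and $B'=VM_\psi V^{-1}$. Both operators are rapid. By \eqref{eq:UV},
\begin{equation}\label{eq:adj}
\mu(Bf\cdot g)=\tilde\mu(\psi\cdot U^{-1}f\cdot V^{-1}g)=\mu(f\cdot B'g).
\end{equation}
We claim that $B$ is a multiplication operator. Choose $B_n$ and $B_n'$ supported on $[-n,n]$ that approximate $B$ and $B'$ to within $\eta_n$, where $\eta_n^{1/n}\to0$. For each $x$, the functional $f\mapsto Bf(x)$ is a total variation limit of the functionals $f\mapsto B_nf(x)$. Therefore $Bf(x)=\sum_yB(x,y)f(y)$, where $y$ ranges over the sequences that differ from $x$ at finitely many sites.

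Suppose that $|B(x,y)|=4c>0$ for some $y\ne x$. Choose $m$ so that $x$ and $y$ agree outside $[-m,m]$, and $\eta_N\le c$ for all $N\ge m$. Let $w$ and $w'$ be the restrictions of $x$ and $y$ to $[-m,m]$. For $\xi,\zeta\in\cC^n$ and $N=m+n$, consider the matrix entries
\[
t=B_N(\xi w\zeta,\xi w'\zeta),\qquad t'=B'_N(\xi w'\zeta,\xi w\zeta).
\]
We have $|B_m(w,w')|\ge3c$ and $\|B_N-B_m\|\le2c$, so $|t|\ge c$.

Apply \eqref{eq:adj} with $f$ and $g$ the indicators of $\xi w'\zeta$ and $\xi w\zeta$ on $[-N,N]$. Apply it again with a letter $z$ appended to both words. Since $B_N$ and $B_N'$ act as the identity at site $N+1$, the same entries occur both times:
\[
|t\mu(\xi w\zeta)-t'\mu(\xi w'\zeta)|\le2\eta_N,\qquad
|t\mu(\xi w\zeta z)-t'\mu(\xi w'\zeta z)|\le2\eta_N.
\]
Eliminating $t'$ gives $|tD(\xi,\zeta,z)|\le4\eta_N$. Thus $\Delta_n\le4\eta_{m+n}/c$, which contradicts persistent memory and proves the claim.

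Since $B1=U\psi$, we have $B=M_{U\psi}$, that is, $U(\psi f)=U\psi\cdot Uf$. So $U$ is an algebra automorphism of $\cA$. A strictly positive rapid function has a rapid square root, so $U$ and $U^{-1}$ send it to non-negative functions. As they also fix $1$, both are contractions in the supremum norm. Hence $U$ extends to an automorphism of $C(\Omega)$, which is composition with a homeomorphism. It commutes with the shift, so it is a relabelling.

Taking $g=1$ in \eqref{eq:UV} gives $\tilde\mu=\mu U$. Then \eqref{eq:UV} reads $\mu(Uf\cdot(Vg-Ug))=0$. Choose $f$ with $Uf=Vg-Ug$. Full support gives $Vg=Ug$.

For the final assertion, take $U=P^{ma}(\tilde P^{ma})^{-1}$ and $V=P^{mb}(\tilde P^{mb})^{-1}$.
\end{proof}

\subsection{Identifiability of the Rooted Topology}

A \emph{competitor} of a model is any local model on the same taxa with the same pairwise distributions. We mark its ingredients with a tilde. Its tree need not be binary, and its root law is unrestricted.

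\begin{prop}\label{prop:top}
Take a local model on a binary tree. Assume that for each edge $(u,v)$ between internal nodes,
\begin{enumerate}[label=(\alph*)]
\item $P^{uv}$ is not a relabelling, and
\item at least one of $\mu^u$ and $\mu^v$ has persistent memory.
\end{enumerate}
Then every competitor has the same rooted topology.
\end{prop}

\begin{proof}
Let $(u,v)$ be an edge between internal nodes. Take taxa $a,b$ with $a\wedge b=v$, and a taxon $c$ at or below the sibling of $v$. Let $s$ be the most recent common ancestor of $a$ and $b$ in the competitor. We first show that $c$ does not descend from $s$.

If it did, then after possibly exchanging $a$ and $b$, the node $s$ would also be the most recent common ancestor of $c$ and $b$. By \eqref{eq:J} for the competitor,
\[
J^{cb}(f,g)=J^{ab}(Wf,g),\qquad W=(\tilde P^{sa})^{-1}\tilde P^{sc}\in\cG.
\]
Expand both sides in the original model and use the invertibility of $P^{uc}$ and $P^{vb}$ on $\cA$. With $W'=P^{va}W(P^{uc})^{-1}$, we obtain
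\[
\mu^u(f\cdot P^{uv}g)=\mu^v(W'f\cdot g)\qquad\text{for all }f,g\in\cA.
\]
If $\mu^u$ has persistent memory, apply Lemma~\ref{lem:cherry} with $(U,V)=(W'^{-1},P^{uv})$. If $\mu^v$ has it, use $(U,V)=(W',(P^{uv})^{-1})$. Either way $P^{uv}$ is a relabelling, contrary to (a).

Now work upwards from the taxa. We construct for each internal node $v$ a node $\tilde v$ that is the competitor's most recent common ancestor of every pair $a,b$ with $a\wedge b=v$. For a taxon, put $\tilde a=a$. Suppose that $\tilde v_1$ and $\tilde v_2$ have been constructed for the children of $u$. All taxa below $v_i$ lie below $\tilde v_i$, and by the first part no taxon below the other child does. So neither of $\tilde v_1,\tilde v_2$ is ancestral to the other, and their most recent common ancestor serves as $\tilde u$.

The map $v\mapsto\tilde v$ preserves strict ancestry and incomparability. It is onto, because every internal node of the competitor is the most recent common ancestor of two taxa. It is therefore an isomorphism of rooted trees.
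\end{proof}

\subsection{Recovering the Model from Pairwise Distributions}

\begin{thm}\label{thm:full}
Assume the conditions of Proposition~\ref{prop:top}, and take any competitor. For each internal node $m$ whose law has persistent memory, there is a relabelling $\Phi_m$ such that $\tilde\mu^m=\mu^m\Phi_m$. With $\Phi_a$ the identity for every taxon $a$, these relabellings satisfy
\begin{equation}\label{eq:gauge}
P^{uv}=\Phi_u\tilde P^{uv}\Phi_v^{-1}
\end{equation}
whenever $\Phi_u$ and $\Phi_v$ are both defined. In particular, if every internal node has persistent memory, then the pairwise distributions determine the rooted topology, and determine the root law and all transition operators up to relabellings at internal nodes.
\end{thm}

\begin{proof}
The rooted topologies agree by Proposition~\ref{prop:top}. If $a\wedge b=m$, then Lemma~\ref{lem:cherry} shows that $P^{ma}(\tilde P^{ma})^{-1}$ and $P^{mb}(\tilde P^{mb})^{-1}$ are the same relabelling, and that it carries $\mu^m$ to $\tilde\mu^m$. Varying $a$ and $b$ separately shows that it depends only on $m$. Call it $\Phi_m$. For a taxon $a$ at or below $v$, the identity $P^{uv}=P^{ua}(P^{va})^{-1}$ now gives \eqref{eq:gauge}.
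\end{proof}

\subsection{Continuous-Time Nearest-Neighbour Models}

A nearest-neighbour process changes one site at a time. It replaces $\alpha$ by $\alpha'\ne\alpha$ at rate $h(p,\alpha\to\alpha',q)$ when the flanking letters are $p$ and $q$. It is \emph{strand-symmetric} if
\[
h(p,\alpha\to\alpha',q)=h(\bar q,\bar\alpha\to\bar\alpha',\bar p),
\]
where a bar denotes the Watson--Crick complement. From now on, $\cH$ is either the $192$-dimensional real vector space of all such arrays, or its $96$-dimensional strand-symmetric subspace. We regard its elements as matrices indexed by $\cC^3$ with zero row sums. ``Almost every'' refers to Lebesgue measure on the cone of rate matrices in $\cH$.

Encode each nucleotide by two signs $\sigma$ and $\tau$. One equals $+1$ exactly on $\{\mathrm A,\mathrm G\}$, and the other exactly on $\{\mathrm A,\mathrm C\}$. We shall use both ways of assigning the names. Write $\sigma_i,\tau_i$ for the signs at site $i$. The \emph{monomials} $\sigma_A\tau_{A'}=\prod_{i\in A}\sigma_i\prod_{i\in A'}\tau_i$, with $A$ and $A'$ finite, form a basis for the functions of finitely many sites.

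\begin{dfn}
For $\chi\in\{\sigma_0,\tau_0,\sigma_0\tau_0\}$, expand $L_h\chi$ in monomials. Let $-d_\chi$ be the coefficient of $\chi$, and let $r_\chi$ be the sum of the moduli of the other coefficients. We call a real or complex $h$ \emph{diagonally dominant} if $r_\chi<\operatorname{Re}d_\chi$ for all three $\chi$.
\end{dfn}

This is an ergodicity condition of the kind used by \citet{holley}. It defines an open convex cone containing the Jukes--Cantor process. We shall see that a diagonally dominant rate matrix $h$ has a unique stationary law $\pi_h$.

\begin{thm}\label{thm:main}
Fix a rooted binary tree with two or more taxa, and any law $\nu$. Give each edge $e$ the operator $E_{h_e}$, where $h_e\in\cH$ is a rate matrix. Let $h_0\in\cH$ be a further rate matrix, and let the root law be one of
\begin{enumerate}[label=(\Alph*)]
\item $\nu E_{h_0}$;
\item $\pi_{h_0}$, with $h_0$ diagonally dominant;
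\item $\nu$.
\end{enumerate}
For almost every choice of the rate matrices, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every competitor has the same rooted topology.
\item In cases (A) and (B), every competitor has the same root law and edge operators, up to relabellings at internal nodes.
\item In cases (A) and (B), every competitor whose edge operators are $E_{\tilde h_e}$ with $\tilde h_e\in\cH$ has exactly the same root law, and has $\tilde h_e=h_e$ on every edge.
\end{enumerate}
In case (C), the assertions about edges in (ii) and (iii) hold for the edges not incident to the root.

The same conclusions hold for almost every $h$ in the homogeneous model $h_e=t_eh$, $h_0=t_0h$, for any fixed positive lengths $t_e$ and $t_0$. In case (B), $h$ is again required to be diagonally dominant.
\end{thm}

\begin{remark}
Case (A) says that the root sequence has a history of its own, and places no bound on branch lengths or on the strength of the context effects. Case (C) includes independent and Markov root sequences. In the homogeneous version of case (B), a single process, which may be strand-symmetric, is at equilibrium on the whole tree. Part (iii) then recovers the ratio of the two branch lengths at the root, even from two taxa.
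\end{remark}

The proof has two parts. We show that persistent memory is generic, and then that relabellings can generically be excluded. For the first part we calculate with one solvable process, and transfer the result to the others by the following standard consequence of potential theory.

\begin{lem}\label{lem:small}
Let $G\subseteq\mathbb C^d$ be open and convex, let $F_j$ be holomorphic on $G$, and let $n_j$ be positive integers. Suppose that the functions $|F_j|^{1/n_j}$ are uniformly bounded on compact subsets of $G$. If they tend to zero on a subset of $G\cap\mathbb R^d$ of positive Lebesgue measure, then they tend to zero at every point of $G$.
\end{lem}

\begin{proof}
Let $d=1$. By Egorov's theorem, the convergence is uniform on a compact set $K\subset G\cap\mathbb R$ of positive length. Such a set is not polar. For $z\in G\setminus K$, take a relatively compact convex open subset $G'$ of $G$ containing $K$ and $z$. The harmonic measure $\omega$ of $K$ at $z$ in $G'\setminus K$ is positive. The two-constant theorem \citep[Section~4.3]{ransford} gives
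\[
|F_j(z)|^{1/n_j}\le\Bigl(\sup_K|F_j|^{1/n_j}\Bigr)^{\omega}\Bigl(\sup_{G'}|F_j|^{1/n_j}\Bigr)^{1-\omega}\longrightarrow0.
\]
For general $d$, take a polydisc in $G$ with real centre that meets the given set in positive measure. By Fubini's theorem and the case $d=1$, convergence holds for all $z_1$ in the first disc whenever $(z_2,\ldots,z_d)$ lies in a certain real set of positive measure. By induction it holds throughout the polydisc. Any other point of $G$ is reached by applying the case $d=1$ on the complex line joining it to the centre.
\end{proof}

Define $h^*$ by letting $\sigma_i$ flip at rate $\frac12$ and $\tau_i$ flip at rate $1-\frac14\tau_i(\sigma_{i-1}+\sigma_{i+1})$, each flip leaving the other sign unchanged. Complementation reverses both signs, so $h^*$ is strand-symmetric under either assignment of the names $\sigma$ and $\tau$. We have
\begin{equation}\label{eq:tri}
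L_{h^*}(\sigma_A\tau_{A'})=-(|A|+2|A'|)\,\sigma_A\tau_{A'}+\frac12\sum_{i\in A'}(\sigma_{i-1}+\sigma_{i+1})\,\sigma_A\tau_{A'\setminus\{i\}}.
\end{equation}
The pairs $(d_\chi,r_\chi)$ are $(1,0)$, $(2,1)$ and $(3,1)$, so $h^*$ is diagonally dominant.

\begin{lem}\label{lem:witness}
The process $h^*$ has a unique stationary law $\pi^*$.
\begin{enumerate}[label=(\alph*)]
\item For every law $\nu$ and word $w$ of length $\ell$, the probability $(\nu E_{th^*})(w)$ is a polynomial in $y=e^{-t}$ of degree at most $3\ell+2$. Its value at $y=0$ is $\pi^*(w)$.
\item If $w$ and $w'$ have different values of $\sigma$ at the last position where they differ, then $\pi^*$ remembers $(w,w')$.
\end{enumerate}
\end{lem}

\begin{proof}
Give $\sigma_A\tau_{A'}$ the weight $|A|+2|A'|$. Every term of the sum in \eqref{eq:tri} has strictly smaller weight. If $w$ occupies $[1,\ell]$, its indicator lies in the invariant space spanned by monomials with $A\subseteq[0,\ell+1]$ and $A'\subseteq[1,\ell]$. On this space $\prod_{d=0}^{3\ell+2}(L_{h^*}+d)=0$, so $L_{h^*}$ is diagonalisable with eigenvalues among $0,-1,\ldots,-(3\ell+2)$. Its kernel consists of the constants. This proves convergence to a unique stationary law, and (a).

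For (b), construct the stationary process from the infinite past. The histories $\sigma_i(\cdot)$ are independent, with covariance $e^{-|t|}$ at lag $t$. The sign $\tau_i$ is redrawn at rate $2$ with mean $\frac14(\sigma_{i-1}+\sigma_{i+1})$. Given all the $\sigma$-histories, the $\tau_i$ at time zero are therefore independent, with means
\[
\tfrac14(m_{i-1}+m_{i+1}),\qquad\text{where }m_i=\int_0^\infty2e^{-2t}\sigma_i(-t)\,dt\in[-1,1].
\]
The pairs $(\sigma_i,m_i)$ are independent. Integration of the covariance, together with symmetry under a change of sign, gives $\mathbb E[m_i\mid\sigma_i]=\frac23\sigma_i$ and $\mathbb E[m_i^2\mid\sigma_i]=\frac23$. Every word of length $\ell$ has probability at least $8^{-\ell}$. Moreover, the even $\sigma$-histories and odd $\tau_i$ are jointly independent of the odd $\sigma$-histories and even $\tau_i$.

Place the last difference between $w$ and $w'$ at site $0$, and take any $\xi,\zeta\in\cC^n$ with $n\ge2$. Let $e_j$ be the conditional mean of $m_{2j}$ given the letters of $\xi w\zeta$ up to site $2j$. Define $e'_j$ similarly for $\xi w'\zeta$. By the independence just noted, only the even $\sigma_i$ and odd $\tau_i$ matter. With $s=\sigma_{2j+2}$ and $t=\tau_{2j+1}$, Bayes' rule gives
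\begin{equation}\label{eq:filter}
e_{j+1}=\frac{\frac23s\,(1+\frac14te_j)+\frac16t}{1+\frac14te_j+\frac16ts}.
\end{equation}
For $e_j\in[-1,1]$ the denominator lies in $(0,\frac32]$, and $s$ times the numerator is at least $\frac13$. Thus $se_{j+1}\ge\frac29$. Our two words have opposite values of $\sigma_0$, so $|e_0-e'_0|\ge\frac49$.

The derivative of \eqref{eq:filter} with respect to $e_j$ is $-\frac1{72}$ divided by the square of the denominator, so its modulus is at least $\frac1{162}$. The words agree after site $0$, whence $|e_j-e'_j|\ge\frac49\,162^{-j}$.

For every second $n$, the words end at an even site $2j\le n+|w|$. The conditional probabilities that $\tau_{2j+1}=1$ are then $\frac12+\frac18e_j$ and $\frac12+\frac18e'_j$. So for one of the two letters $z$ with $\tau=1$, the conditional probabilities of $z$ differ by at least $\frac1{36}162^{-j}$. Multiplying by the probabilities of the two words gives
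\[
\Delta_n\ge\tfrac1{36}\,162^{-j}\,64^{-(2n+|w|)},
\]
which proves (b).
\end{proof}

\begin{prop}\label{prop:generic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every law $\nu$, the law $\nu E_h$ has persistent memory for almost every $h\in\cH$.
\item Each diagonally dominant rate matrix $h\in\cH$ has a unique stationary law $\pi_h$. For almost every such $h$, this law has persistent memory.
\end{enumerate}
\end{prop}

\begin{proof}
There are countably many pairs $(w,w')$, so it suffices to treat one. Name the signs so that Lemma~\ref{lem:witness}(b) applies to it. List the determinants \eqref{eq:D} with $|\xi|=|\zeta|\ge1$ as a sequence $F_j$, in non-decreasing order of $n_j=|\xi|$. A law fails to remember $(w,w')$ exactly when $|F_j|^{1/n_j}\to0$.

(a) For the law $\nu E_h$, Lemma~\ref{lem:araki} shows that the $F_j$ extend to entire functions of $h$, and that the $|F_j|^{1/n_j}$ are uniformly bounded on compact sets. Suppose that they tend to zero on a set of positive measure. By Lemma~\ref{lem:small} they do so everywhere, and in particular at $h=th^*$ for every $t>0$.

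On this ray, the word probabilities in $F_j$ are polynomials in $y=e^{-t}$ of degree $O(n_j)$, bounded by $1$ on $[0,1]$. By Bernstein's inequality, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $C^d$ on $|y|<2$, for an absolute constant $C$. We may therefore apply Lemma~\ref{lem:small} again, now in the variable $y$, to obtain $|F_j|^{1/n_j}\to0$ at $y=0$. By Lemma~\ref{lem:witness}(a), this says that $\pi^*$ does not remember $(w,w')$, a contradiction.

(b) Let $G$ be the convex open set of complex diagonally dominant $h$. Write a non-constant monomial as $M=\prod_i\chi_i$, with one non-constant factor for each site involved. Substitutions change one site at a time, so
\[
L_hM=\sum_i(L_h\chi_i)\prod_{j\ne i}\chi_j=-d(M)M+\sum_{M'}c(M,M')M'.
\]
Here $d(M)=\sum_id_{\chi_i}$ and $\sum_{M'}|c(M,M')|\le\sum_ir_{\chi_i}$, and all coefficients are linear in $h$. Consider the equations
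\begin{equation}\label{eq:fixed}
Y(1)=1,\qquad Y(M)=\frac1{d(M)}\sum_{M'}c(M,M')\,Y(M').
\end{equation}
For $h\in G$, their right-hand sides define a contraction of the closed unit ball in the space of bounded functions on monomials. The contraction constant is at most $\max_\chi r_\chi/\operatorname{Re}d_\chi$. Iteration shows that the unique solution in this ball is holomorphic on $G$.

For a rate matrix in $G$, a stationary law exists by compactness, and its monomial moments satisfy \eqref{eq:fixed}. It is therefore unique. The indicator of a word is an average of signed monomials, so the word probabilities of $\pi_h$ extend to holomorphic functions on $G$ bounded by $1$. If $\pi_h$ failed to remember $(w,w')$ on a set of positive measure, Lemma~\ref{lem:small} would make it fail at $h^*\in G$. This contradicts Lemma~\ref{lem:witness}(b).
\end{proof}

It remains to recover labels and rates. One statement does both.

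\begin{prop}\label{prop:rates}
For almost every $h\in\cH$, the following holds. If $E_h=\Phi E_{\tilde h}$ for some relabelling $\Phi$ and some $\tilde h\in\cH$, then $\tilde h=h$ and $\Phi$ is the identity.
\end{prop}

\begin{proof}
\emph{Step 1: a commutator calculation.} Take $h(p,\alpha\to\alpha',q)=1+\mathbf 1\{p=q\}$, which is strand-symmetric. For each substitution $\alpha\to\alpha'$, its $4\times4$ table of rates, indexed by $(p,q)$, is positive and invertible. We claim that if $g,g'\in\cH$ and $[L_g,L_h]=L_{g'}$, then $g$ is a multiple of $h$ and $g'=0$.

Take $\alpha\ne\alpha'$ and $\beta\ne\beta'$. Apply the assumed identity to the indicator of $\alpha'\beta'$ at sites $0,1$, and evaluate at a sequence reading $p\alpha\beta q$ at sites $-1,0,1,2$. The right side is zero, because two substitutions are needed. Put
\begin{align*}
h^1(p)&=h(p,\alpha\to\alpha',\beta),& h^2(q)&=h(\alpha',\beta\to\beta',q),\\
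h^4(p)&=h(p,\alpha\to\alpha',\beta'),& h^3(q)&=h(\alpha,\beta\to\beta',q),
\end{align*}
and define $g^1,\ldots,g^4$ likewise. The two orders of the substitutions give
\begin{equation}\label{eq:square}
g^1\otimes h^2+h^4\otimes g^3=h^1\otimes g^2+g^4\otimes h^3.
\end{equation}
The vectors $h^2$ and $h^3$ are linearly independent, so $g^1$ lies in the span of $h^1$ and $h^4$. This holds for every $\beta'\ne\beta$, so $g^1$ is a multiple of $h^1$. In the same way, varying $\alpha\neq\alpha'$ shows that $g^2$ is a multiple of $h^2$.

Thus each column and each row of a table of $g$ is a multiple of the corresponding column or row for $h$. By positivity, the table of $g$ for $\alpha\to\alpha'$ is a single multiple $\kappa_{\alpha\alpha'}$ of the table of $h$. Now \eqref{eq:square} becomes
\[
(\kappa_{\alpha\alpha'}-\kappa_{\beta\beta'})(h^1\otimes h^2-h^4\otimes h^3)=0,
\]
so all the multiples agree. Then $L_{g'}=0$, and hence $g'=0$.

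\emph{Step 2: a generic rank condition.} For any $h\in\cH$, define a linear map on $\cH\times\cH$ by
\[
\Psi_h(g,g')=\partial_gE_h-E_hL_{g'},
\]
where $\partial_g$ is the derivative with respect to $h$ in the direction $g$. The operators act on functions $f$ of finitely many sites. Evaluation at pairs $(f,x)$ represents $\Psi_h$ by a matrix with finitely many columns and entries analytic in $h$. Its kernel always contains $(h,h)$.

For the particular $h$ of Step~1, the exponential series gives
\[
t^{-1}\Psi_{th}(g,g+tg')\longrightarrow\tfrac12[L_g,L_h]-L_{g'}\qquad\text{as }t\to0.
\]
By Step~1 the limit has a one-dimensional kernel, so it has a non-zero minor of order $2\dim\cH-1$. Hence $\Psi_{th}$ has rank $2\dim\cH-1$ for small $t\neq0$. By analyticity, there is an open set $O$ of strictly positive rate arrays, of full measure, on which $\ker\Psi_h=\mathbb R(h,h)$.

\emph{Step 3: excluding other solutions.} There are countably many relabellings, so fix one, $\Phi$. Consider
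\[
Z=\{(h,\tilde h)\in O\times\cH:\ \tilde h\ne h,\ E_h=\Phi E_{\tilde h}\}.
\]
Within an open set, this is the set of common real zeros of a family of entire functions. It is therefore a real analytic set, and so a countable union of analytic submanifolds \citep{bierstone}. Suppose that its projection to $O$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So on a non-empty open subset of $O$ there is a smooth map $h\mapsto\tilde h=\phi(h)$ with graph in $Z$. Differentiation gives
\[
\partial_gE_h=\Phi\,\partial_{d\phi(g)}E_{\tilde h}.
\]
If $d\phi(g)=0$, then $(g,0)\in\ker\Psi_h$, so $g=0$. Thus $d\phi$ is a bijection of $\cH$, and we can choose $g$ with $d\phi(g)=\tilde h$. For this $g$,
\[
\partial_gE_h=\Phi E_{\tilde h}L_{\tilde h}=E_hL_{\tilde h}.
\]
Therefore $(g,\tilde h)\in\ker\Psi_h$, and $\tilde h=ch$ for some $c\ne1$. It follows that $\Phi=E_{(1-c)h}$, so $E_{|1-c|h}$ is a relabelling. This contradicts Lemma~\ref{lem:araki}(c). Outside a null set we must have $\tilde h=h$, and then $\Phi$ is the identity.
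\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v$ has parent $u$, then $\mu^v=\mu^uE_{h_{uv}}$, and $\mu^u$ does not depend on $h_{uv}$. By Proposition~\ref{prop:generic}(a) and Fubini's theorem, every non-root node has persistent memory for almost every choice of rates. In cases (A) and (B), Proposition~\ref{prop:generic} gives the same for the root. We may also assume that every $h_e$ is non-zero and satisfies the conclusion of Proposition~\ref{prop:rates}.

In the homogeneous model, each of the laws just considered is either $\pi_h$ or $\nu E_{th}$ for a fixed $t>0$. Scaling preserves null sets, so the same properties hold for almost every $h$.

No edge operator is a relabelling, by Lemma~\ref{lem:araki}(c). Proposition~\ref{prop:top} gives (i), and Theorem~\ref{thm:full} gives (ii). For (iii), work upwards from the taxa. If $\Phi_v$ is the identity, then \eqref{eq:gauge} reads $E_{h_{uv}}=\Phi_uE_{\tilde h_{uv}}$. By Proposition~\ref{prop:rates}, $\tilde h_{uv}=h_{uv}$ and $\Phi_u$ is the identity. In cases (A) and (B) the induction reaches the root, so the root laws also agree. In case (C) it covers all edges not incident to the root.
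\end{proof}

\section{Reconstruction from Data: Consistency from Word Counts}\label{sec:cons}

Suppose that we observe sites $1,\ldots,n$ of each extant sequence. For words $w,w'$ of length $\ell\le n$, let $\hat J_n^{ab}(w,w')$ be the proportion of windows of length $\ell$ in which $a$ reads $w$ and $b$ reads $w'$. Let $J_\theta^{ab}(w,w')$ be the corresponding probability under a model $\theta$, and put
\[
\delta_n(\theta)=\sum_{\ell=1}^n2^{-\ell}\max_{a\ne b}\ \max_{w,w'\in\cC^\ell}\bigl|\hat J_n^{ab}(w,w')-J_\theta^{ab}(w,w')\bigr|.
\]
Fix $\Lambda<\infty$. Let $\Theta$ consist of the models with any rooted binary topology on $T$, any root law, and rate matrices $h_e\in\cH$ with rates at most $\Lambda$. With the weak topology on laws, $\Theta$ is compact and metrisable.

\begin{thm}\label{thm:cons}
Let the data be generated by a model $\theta_0\in\Theta$ of Theorem~\ref{thm:main}, outside the exceptional null set. Assume that its root law is ergodic under the shift. Let $\hat\theta_n$ minimise $\delta_n$ over $\Theta$. Then, almost surely, $\hat\theta_n$ has the correct rooted topology for all large $n$. In cases (A) and (B), $\hat\theta_n\to\theta_0$ almost surely. In case (C), the estimated rates on edges not incident to the root converge almost surely to their true values.
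\end{thm}

\begin{proof}
We first show that each pair of extant sequences is ergodic. If $B$ is rapid and $F$ is continuous, then $\|B(S^jF)-(B1)S^jF\|\to0$ as $j\to\infty$, by approximation with an operator and a function on finitely many sites. Taking $B=PM_fP^{-1}$ for a local $P$ gives
\[
\|P(f\cdot S^jf')-Pf\cdot S^jPf'\|\longrightarrow0\qquad(f,f'\in\cA).
\]
Hence, with $m=a\wedge b$, $H=P^{ma}f\cdot P^{mb}g$ and $H'=P^{ma}f'\cdot P^{mb}g'$,
\[
J^{ab}(f\cdot S^jf',\,g\cdot S^jg')=\mu^m(H\cdot S^jH')+o(1).
\]
If $\mu^m$ is ergodic, the Ces\`aro averages converge to $J^{ab}(f,g)J^{ab}(f',g')$, so the pair is ergodic. The same calculation with one operator shows that local operators preserve ergodicity, so every $\mu^m$ is ergodic.

By Birkhoff's theorem, $\delta_n(\theta_0)\to0$ almost surely, and hence $\delta_n(\hat\theta_n)\to0$. Each $J_\theta^{ab}(w,w')$ is continuous on $\Theta$ by Lemma~\ref{lem:araki}. Every limit point of $\hat\theta_n$ is therefore a competitor of $\theta_0$ with rate matrices in $\cH$. Theorem~\ref{thm:main} and compactness complete the proof.
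\end{proof}

\section{Discussion}\label{sec:disc}

With independent sites, the general Markov model loses the root because a reversed edge is as legitimate as a forward one. With dependent sites, a reversed edge must also be local, and persistent memory prevents this. Compositional asymmetry is erased by a long strand-symmetric history, whereas persistent memory is produced by almost every strand-symmetric nearest-neighbour process. This removes, for these models, the tension described by \citet{kaehler}. It also gives theoretical support to the approach to rooting taken by \citet{lunter}.

The results have several limits. An almost-everywhere statement on $\cH$ says nothing about a prescribed lower-dimensional subfamily, and Example~\ref{ex:rev} shows that there are exceptional parameters. For such a subfamily, Theorem~\ref{thm:full} applies only once persistent memory has been checked. Diagonal dominance limits both context effects and compositional bias. Strong CpG effects are therefore covered for generic rates after any finite history, by case (A), but we have not treated them at exact equilibrium. Exact recovery of labels and rates is proved within the chosen family $\cH$, with constant rates on each edge. Against general local competitors we recover the operators up to relabelling. Throughout, the alignment is given, and the substitution rule is the same at every position.

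Two questions seem most useful for applications. The first is whether diagonal dominance can be dropped. The second is how much sequence is needed. Persistent memory involves arbitrarily long words, but compactness of $\Theta$ implies that, for each model in Theorem~\ref{thm:cons}, words of some finite length already exclude every wrong rooted topology in $\Theta$. We have no bound on that length, or on the size of the resulting signal.

\end{document}
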